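# A Short Convergence Proof for Two Primal-Dual Splitting Algorithms for Structured Monotone Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Luo, Tang and Dong proved the weak convergence of two primal-dual splitting algorithms for a monotone inclusion in real Hilbert spaces with a cocoercive operator and parallel sums. Their theorems assume that a solution exists and that the step sizes obey explicit bounds. For the forward–backward algorithm, the relaxation parameters also satisfy a divergent-series condition. We prove both theorems, over their whole parameter ranges, from one elementary inequality. Regrouping the six families of variables into two blocks turns the first algorithm into a Condat–Vũ iteration, whose step-size conditions come from completing one square. The proof uses no maximality theorem for sums, no inverse of the preconditioner, no composition rule for averaged operators and no earlier convergence theorem.

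**Keywords:** primal-dual algorithm; monotone inclusion; cocoercive operator; parallel sum; weak convergence

## 1. Introduction

Primal-dual splitting algorithms solve a composite monotone inclusion while evaluating each of its operators separately. Many of them apply a classical scheme in a product space, such as forward–backward splitting [1,2] or forward–backward–forward splitting [3]. Becker and Combettes [4] brought parallel sums of linearly composed operators into this framework, motivated by infimal convolution models in imaging. Boţ and Hendrich [5] then considered the following problem.

**Problem 1.** *Let $\mathcal H$ and $\mathcal G_i,\mathcal X_i,\mathcal Y_i$ $(i=1,\dots,m)$ be real Hilbert spaces, and fix $z\in\mathcal H$, $r_i\in\mathcal G_i$ and $\mu>0$. The operators $A$, $B_i$, $D_i$ are maximally monotone on $\mathcal H$, $\mathcal X_i$, $\mathcal Y_i$, respectively, and $C:\mathcal H\to\mathcal H$ is $\mu^{-1}$-cocoercive. The operators $L_i:\mathcal H\to\mathcal G_i$, $K_i:\mathcal G_i\to\mathcal X_i$, $M_i:\mathcal G_i\to\mathcal Y_i$ are nonzero, linear and bounded. Find $x\in\mathcal H$ with*

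$$z\in Ax+\sum_{i=1}^m L_i^*\big((K_i^*B_iK_i)\,\square\,(M_i^*D_iM_i)\big)(L_ix-r_i)+Cx. \tag{1}$$

*A primal-dual solution is a tuple $w$, consisting of $x\in\mathcal H$, $p_i\in\mathcal X_i$, $q_i\in\mathcal Y_i$ and $z_i,y_i,v_i\in\mathcal G_i$, such that, for all $i$,*

$$\begin{gathered} z-\sum_{j=1}^m L_j^*v_j\in Ax+Cx,\qquad K_iz_i\in B_i^{-1}p_i,\qquad M_iy_i\in D_i^{-1}q_i,\\ z_i+y_i=L_ix-r_i,\qquad K_i^*p_i=v_i=M_i^*q_i. \end{gathered} \tag{2}$$

Eliminating $z_i$ and $v_i$ from (2) gives the dual inclusion of [5,6]. The forward–backward type algorithm of [5] has positive step sizes $\tau,\theta_{1,i},\theta_{2,i},\gamma_{1,i},\gamma_{2,i},\sigma_i$. From a tuple $w$ it computes the tuple $\tilde w$ given by

$$\left\lfloor\begin{aligned}
\tilde x&=J_{\tau A}\Big(x-\tau\big(Cx+\textstyle\sum_j L_j^*v_j-z\big)\Big)\\
\tilde p_i&=J_{\theta_{1,i}B_i^{-1}}(p_i+\theta_{1,i}K_iz_i)\\
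\tilde q_i&=J_{\theta_{2,i}D_i^{-1}}(q_i+\theta_{2,i}M_iy_i)\\
u_{1,i}&=z_i+\gamma_{1,i}\big(K_i^*(p_i-2\tilde p_i)+v_i+\sigma_i(L_i(2\tilde x-x)-r_i)\big)\\
u_{2,i}&=y_i+\gamma_{2,i}\big(M_i^*(q_i-2\tilde q_i)+v_i+\sigma_i(L_i(2\tilde x-x)-r_i)\big)\\
\tilde z_i&=\frac{1+\sigma_i\gamma_{2,i}}{1+\sigma_i(\gamma_{1,i}+\gamma_{2,i})}\Big(u_{1,i}-\frac{\sigma_i\gamma_{1,i}}{1+\sigma_i\gamma_{2,i}}u_{2,i}\Big)\\
\tilde y_i&=\frac{u_{2,i}-\sigma_i\gamma_{2,i}\tilde z_i}{1+\sigma_i\gamma_{2,i}}\\
\tilde v_i&=v_i+\sigma_i\big(L_i(2\tilde x-x)-r_i-\tilde z_i-\tilde y_i\big),
\end{aligned}\right. \tag{3}$$

and it iterates

$$w_{n+1}=w_n+\lambda_n(\tilde w_n-w_n). \tag{4}$$

The main theorem of Chen, Luo, Tang and Dong [6, Theorem 1] gives weak convergence of (4) for larger ranges of step sizes and relaxation parameters than those in [5]. Its proof needs the maximal monotonicity of a sum of operators on the product space. It then renorms that space with a preconditioner, estimates a block of the inverse preconditioner, and invokes the forward–backward convergence theorem. That theorem rests in turn on the composition rule for averaged operators and the Krasnosel'skiĭ–Mann theorem [7,8]. A second algorithm is treated in [6, Theorem 2] by a separate reduction, to the forward–backward–half-forward theorem of Briceño-Arias and Davis [9].

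The closest direct analyses are those of Latafat and Patrinos [10, Theorem 3.1] and Giselsson [11, Theorem 2]. They avoid averaged operators, but they identify weak cluster points through maximal monotonicity of the full sum. They also keep the relaxation parameters asymptotically away from the ends of their interval, which [6] does not require. Aragón-Artacho and Torregrosa-Belén [12] analyze Davis–Yin splitting directly and obtain forward–backward splitting as a corollary. Applying that corollary to (4) still requires the maximality and renorming steps above. For direct estimates on other primal-dual schemes, see [13].

In this paper, we give a proof that omits these steps. We group the variables as $(x,p,q)$ and $(v,z,y)$, which turns (3) into the two-line iteration of Vũ and Condat [1,2] with diagonal step sizes. We have not found this description of (3) in the literature. One inequality then gives the decrease of the distance to solutions, the decay of the residual and the identification of cluster points. The same inequality handles the second algorithm. The individual devices are classical and are credited in Remark 2. Our contribution is the shorter route to the two theorems.

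Section 2 fixes notation. Section 3 proves the inequality and both convergence theorems, and Section 4 concludes.

## 2. Preliminaries

Direct sums of Hilbert spaces carry the sum of the inner products. Strong and weak convergence are written $\to$ and $\rightharpoonup$. A weak cluster point is the weak limit of a subsequence.

**Definition 1.** *An operator $A:\mathcal H\to2^{\mathcal H}$ is monotone if $\langle x-x',u-u'\rangle\ge0$ whenever $u\in Ax$ and $u'\in Ax'$. It is maximally monotone if, in addition, it has no proper monotone extension. A map $C:\mathcal H\to\mathcal H$ is $\mu^{-1}$-cocoercive if $\langle x-x',Cx-Cx'\rangle\ge\mu^{-1}\|Cx-Cx'\|^2$ for all $x,x'$.*

**Definition 2.** *The resolvent of $A$ is $J_A=(\mathrm{Id}+A)^{-1}$. The parallel sum of $A_1$ and $A_2$ is $A_1\square A_2=(A_1^{-1}+A_2^{-1})^{-1}$.*

We take two textbook facts from [7]. First, every bounded sequence in a Hilbert space has a weak cluster point. Second, by Minty's theorem, if $A$ is maximally monotone and $\gamma>0$, then $J_{\gamma A}$ and $J_{\gamma A^{-1}}$ are single-valued and everywhere defined. The second fact serves only to make the algorithms well defined at every point.

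A bounded self-adjoint operator $V$ is *strongly positive* if $\langle w,Vw\rangle\ge\rho\|w\|^2$ for some $\rho>0$ and all $w$. We then write $\langle w,w'\rangle_V=\langle w,Vw'\rangle$ and $\|w\|_V^2=\langle w,w\rangle_V$.

**Lemma 1** (Opial [14])**.** *Let $V$ be strongly positive and let $Z$ be a nonempty set. Suppose that $\|w_n-\bar w\|_V$ is nonincreasing for every $\bar w\in Z$, and that all weak cluster points of $\{w_n\}$ lie in $Z$. Then $\{w_n\}$ converges weakly to a point of $Z$.*

**Proof.** The sequence is bounded, so it suffices to show that any two weak cluster points $\bar w,\hat w$ coincide. Since $\|w_n-\hat w\|_V^2-\|w_n-\bar w\|_V^2$ converges, so does $\langle w_n,V(\bar w-\hat w)\rangle$. Equating its limits along the two subsequences gives $\|\bar w-\hat w\|_V^2=0$. □

## 3. Main Results

Let $\mathcal K$ be the Hilbert space of all tuples $w$, and let $Z\subseteq\mathcal K$ be the set of primal-dual solutions. Write

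$$w=(a,b),\qquad a=\big(x,(p_i,q_i)_i\big),\qquad b=(v_i,z_i,y_i)_i,\qquad Pw=x.$$

On the two blocks, define

$$\begin{aligned}
\mathbf Aa&=(Ax-z)\times\textstyle\prod_i\big(B_i^{-1}p_i\times D_i^{-1}q_i\big), &\mathbf Ca&=\big(Cx,(0,0)_i\big),\\
\mathbf Bb&=(r_i+z_i+y_i,\,-v_i,\,-v_i)_i, &\mathbf La&=(L_ix,\,-K_i^*p_i,\,-M_i^*q_i)_i.
\end{aligned}$$

Then $\mathbf L^*b=\big(\sum_iL_i^*v_i,\,(-K_iz_i,-M_iy_i)_i\big)$. On $\mathcal K$, set

$$\mathbf Sw=(\mathbf L^*b,-\mathbf La),\qquad \mathbf Nw=(\mathbf Aa\times\{\mathbf Bb\})+\mathbf Sw,\qquad \mathbf Qw=(\mathbf Ca,0).$$

We call a triple $(w,e,f)\in\mathcal K^3$ *admissible* if

$$f-\mathbf Qw\in\mathbf N(w-e).$$

Each algorithm will produce such a triple from every $w$, with $e=w-\tilde w$.

**Lemma 2.** *In the setting of Problem 1, the following hold.*

*(i) The triple $(w,0,0)$ is admissible if and only if $w\in Z$. Moreover, $P(Z)$ is the solution set of (1).*

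*(ii) Any two admissible triples $(w,e,f)$ and $(w',e',f')$ satisfy*

$$\langle w-w',f-f'\rangle\ \ge\ \langle e-e',f-f'\rangle-\frac\mu4\|P(e-e')\|^2. \tag{5}$$

**Proof.** (i) In components, $-\mathbf Qw\in\mathbf Nw$ is the system (2). By Definition 2, $v_i$ belongs to the $i$th parallel sum at $L_ix-r_i$ exactly when $L_ix-r_i=z_i+y_i$ and $v_i=K_i^*p_i=M_i^*q_i$ for some $z_i,y_i$ and some $p_i\in B_iK_iz_i$, $q_i\in D_iM_iy_i$. Hence $x$ solves (1) exactly when it extends to a solution of (2).

(ii) The operator $\mathbf A$ is monotone, and the quadratic forms of $\mathbf S$ and of the linear part of $\mathbf B$ vanish. Thus $\mathbf N$ is monotone. With $c=C(Pw)-C(Pw')$, monotonicity of $\mathbf N$ and cocoercivity of $C$ give

$$\begin{aligned}
\langle (w-w')-(e-e'),f-f'\rangle&\ge\langle P(w-w'),c\rangle-\langle P(e-e'),c\rangle\\
&\ge\mu^{-1}\|c\|^2-\|P(e-e')\|\,\|c\|\ \ge\ -\frac\mu4\|P(e-e')\|^2.\qquad\square
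\end{aligned}$$

### 3.1. The Forward–Backward Type Algorithm

The next theorem contains [6, Theorem 1]. That result assumes $2\beta>1$ in place of (i), and its other conditions are equivalent to (ii) and (iii).

**Theorem 1.** *In Problem 1, assume that (1) has a solution. Let $\tau,\theta_{1,i},\theta_{2,i},\gamma_{1,i},\gamma_{2,i},\sigma_i$ be positive, and assume that:*

*(i) $4\beta>1$, where $\beta=\mu^{-1}\big(\tau^{-1}-\sum_i\sigma_i\|L_i\|^2\big)$;*

*(ii) $\tau\sum_i\sigma_i\|L_i\|^2<1$, and $\theta_{1,i}\gamma_{1,i}\|K_i\|^2<1$ and $\theta_{2,i}\gamma_{2,i}\|M_i\|^2<1$ for all $i$;*

*(iii) $\{\lambda_n\}\subseteq[0,\delta]$ and $\sum_n\lambda_n(\delta-\lambda_n)=+\infty$, where $\delta=2-\frac1{2\beta}$.*

*Then, for every $w_0\in\mathcal K$, the sequence defined by (3) and (4) converges weakly to a primal-dual solution. In particular, each of its components converges weakly.*

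**Proof.** *Step 1: the two-block form.* The formulas for $\tilde z_i$ and $\tilde y_i$ in (3) solve, by elimination, the system

$$\tilde z_i+\sigma_i\gamma_{1,i}(\tilde z_i+\tilde y_i)=u_{1,i},\qquad \tilde y_i+\sigma_i\gamma_{2,i}(\tilde z_i+\tilde y_i)=u_{2,i}.$$

By the definition of $\tilde v_i$, these equations say

$$\tilde z_i=z_i+\gamma_{1,i}\big(\tilde v_i-K_i^*(2\tilde p_i-p_i)\big),\qquad \tilde y_i=y_i+\gamma_{2,i}\big(\tilde v_i-M_i^*(2\tilde q_i-q_i)\big).$$

With $\Theta=\operatorname{diag}\big(\tau,(\theta_{1,i},\theta_{2,i})_i\big)$ and $\Sigma=\operatorname{diag}\big((\sigma_i,\gamma_{1,i},\gamma_{2,i})_i\big)$, the scheme (3) therefore reads

$$\Theta^{-1}(a-\tilde a)-\mathbf L^*b-\mathbf Ca\in\mathbf A\tilde a,\qquad \Sigma^{-1}(b-\tilde b)+\mathbf L(2\tilde a-a)=\mathbf B\tilde b. \tag{6}$$

Adding $\mathbf S\tilde w=(\mathbf L^*\tilde b,-\mathbf L\tilde a)$ to both sides shows that $(w,Rw,VRw)$ is admissible for every $w\in\mathcal K$, where

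$$Rw=w-\tilde w,\qquad V=\begin{pmatrix}\Theta^{-1}&-\mathbf L^*\\-\mathbf L&\Sigma^{-1}\end{pmatrix}.$$

*Step 2: completing the square.* We have

$$\langle w,Vw\rangle=\big[\langle a,\Theta^{-1}a\rangle-\langle\mathbf La,\Sigma\mathbf La\rangle\big]+\|\Sigma^{-1/2}(b-\Sigma\mathbf La)\|^2, \tag{7}$$

and the bracket is at least

$$\mu\beta\|x\|^2+\sum_i\big(\theta_{1,i}^{-1}-\gamma_{1,i}\|K_i\|^2\big)\|p_i\|^2+\sum_i\big(\theta_{2,i}^{-1}-\gamma_{2,i}\|M_i\|^2\big)\|q_i\|^2.$$

All these coefficients are positive by (ii). So (7) dominates a positive multiple of $\|a\|^2+\|b-\Sigma\mathbf La\|^2$, and hence of $\|w\|^2$. Thus $V$ is strongly positive. We also read off $\|w\|_V^2\ge\mu\beta\|Pw\|^2$, so that

$$\langle e,Ve\rangle-\frac\mu4\|Pe\|^2\ge\Big(1-\frac1{4\beta}\Big)\|e\|_V^2=\frac\delta2\|e\|_V^2\qquad(e\in\mathcal K),$$

where $\delta>0$ by (i). Inequality (5) now gives

$$2\langle w-w',Rw-Rw'\rangle_V\ \ge\ \delta\|Rw-Rw'\|_V^2\qquad(w,w'\in\mathcal K). \tag{8}$$

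By Lemma 2(i), $Z$ is nonempty and contains every zero of $R$. Conversely, if $\bar w\in Z$, then (5) applied to $(\bar w,R\bar w,VR\bar w)$ and $(\bar w,0,0)$ gives $0\ge\delta\|R\bar w\|_V^2$. So $Z$ is the zero set of $R$.

*Step 3: three uses of (8).* Put $e_n=Rw_n$, so that $w_{n+1}=w_n-\lambda_ne_n$.

First, compare $w_n$ with any $\bar w\in Z$. Expanding the square and using (8), we get

$$\|w_{n+1}-\bar w\|_V^2\le\|w_n-\bar w\|_V^2-\lambda_n(\delta-\lambda_n)\|e_n\|_V^2. \tag{9}$$

Second, compare $w_n$ with $w_{n+1}$. If $\lambda_n=0$, then $e_{n+1}=e_n$. Otherwise (8) gives

$$\|e_n\|_V^2-\|e_{n+1}\|_V^2=2\langle e_n,e_n-e_{n+1}\rangle_V-\|e_n-e_{n+1}\|_V^2\ge\Big(\frac\delta{\lambda_n}-1\Big)\|e_n-e_{n+1}\|_V^2\ge0.$$

Summing (9) therefore yields $\|e_n\|_V^2\sum_{k=0}^n\lambda_k(\delta-\lambda_k)\le\|w_0-\bar w\|_V^2$. By (iii), $e_n\to0$.

Third, compare $w_n$ with a weak cluster point $\hat w$. Along a subsequence with $w_n\rightharpoonup\hat w$, the left side of (8) tends to $0$ and the right side tends to $\delta\|R\hat w\|_V^2$. Hence $R\hat w=0$, that is, $\hat w\in Z$. In view of (9), Lemma 1 applies. □

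**Remark 1.** *The proof shortens the earlier arguments in three places.*

*(i) The identity (7) replaces both the positivity estimate for $V$ in [5] and the estimate involving $V^{-1}$ in [6].*

*(ii) Only the monotonicity of $\mathbf N$ is used. The explicit formulas (3) can be evaluated at the cluster point itself. This replaces the maximality of a sum needed in [5,6,10,11] and the closedness of its graph used in [10,11].*

*(iii) The map $w\mapsto\tilde w$ is never factored into a forward and a backward step, so the constant $\delta$ is obtained without the composition rule on which [6] relies. Unlike the theorems cited from [10,11], the argument retains the full divergent-series condition.*

**Remark 2.** *Up to the order of the coordinates, $\mathbf N$, $\mathbf Q$ and $V$ are the operators of Boţ and Hendrich [5]. The constants $\beta$ and $\delta$ follow the pattern of Condat [2]. The estimate behind (5) appears in the proofs of [10, Theorems 3.1 and 3.2] and [11, Theorem 1]. Step 3 is the classical Krasnosel'skiĭ–Mann argument, including the usual proof of Browder's demiclosedness principle, written for the residual $R$; see [15] and [7, Chapters 4 and 5]. The weaker requirement $4\beta>1$ is known for forward–backward splitting [10–12,16].*

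### 3.2. The Forward–Backward–Half-Forward Type Algorithm

The second algorithm of [6] has one step size $\gamma>0$ per iteration. From $w$ it computes

$$\left\lfloor\begin{aligned}
\tilde x&=J_{\gamma A}\Big(x-\gamma\big(Cx+\textstyle\sum_jL_j^*v_j-z\big)\Big)\\
\tilde p_i&=J_{\gamma B_i^{-1}}(p_i+\gamma K_iz_i),\qquad \tilde q_i=J_{\gamma D_i^{-1}}(q_i+\gamma M_iy_i)\\
u_{1,i}&=z_i-\gamma\big(K_i^*p_i-v_i-\gamma(L_ix-r_i)\big)\\
u_{2,i}&=y_i-\gamma\big(M_i^*q_i-v_i-\gamma(L_ix-r_i)\big)\\
\tilde z_i&=\frac{(1+\gamma^2)u_{1,i}-\gamma^2u_{2,i}}{1+2\gamma^2},\qquad \tilde y_i=\frac{(1+\gamma^2)u_{2,i}-\gamma^2u_{1,i}}{1+2\gamma^2}\\
\tilde v_i&=v_i+\gamma(L_ix-r_i-\tilde z_i-\tilde y_i),
\end{aligned}\right. \tag{10}$$

and then the corrected tuple $w^+$ given by

$$\begin{aligned}
x^+&=\tilde x+\gamma\textstyle\sum_jL_j^*(v_j-\tilde v_j), & v_i^+&=\tilde v_i-\gamma L_i(x-\tilde x),\\
p_i^+&=\tilde p_i-\gamma K_i(z_i-\tilde z_i), & z_i^+&=\tilde z_i+\gamma K_i^*(p_i-\tilde p_i),\\
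q_i^+&=\tilde q_i-\gamma M_i(y_i-\tilde y_i), & y_i^+&=\tilde y_i+\gamma M_i^*(q_i-\tilde q_i).
\end{aligned} \tag{11}$$

The following result is [6, Theorem 2].

**Theorem 2.** *In Problem 1, assume that (1) has a solution. Put*

$$l^2=\max\Big\{\sum_i\|L_i\|^2,\ \max_i\|K_i\|^2,\ \max_i\|M_i\|^2\Big\},\qquad \chi=\frac4{\mu+\sqrt{\mu^2+16l^2}}.$$

*Let $\eta\in(0,\chi/2]$ and $\{\gamma_n\}\subseteq[\eta,\chi-\eta]$. Given $w_0\in\mathcal K$, define $w_{n+1}=w_n^+$ by (10) and (11) with $\gamma=\gamma_n$. Then $\{w_n\}$ converges weakly to a primal-dual solution.*

**Proof.** From (10), $\tilde z_i+\gamma^2(\tilde z_i+\tilde y_i)=u_{1,i}$, which says $\tilde z_i=z_i+\gamma(\tilde v_i-K_i^*p_i)$. Likewise, $\tilde y_i=y_i+\gamma(\tilde v_i-M_i^*q_i)$. Hence

$$\gamma^{-1}(a-\tilde a)-\mathbf L^*b-\mathbf Ca\in\mathbf A\tilde a,\qquad \gamma^{-1}(b-\tilde b)+\mathbf La=\mathbf B\tilde b.$$

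Adding $\mathbf S\tilde w$ shows that $(w,e,f)$ is admissible, where $e=w-\tilde w$ and $f=\gamma^{-1}e-\mathbf Se$. The correction (11) is $w^+=\tilde w+\gamma\mathbf Se=w-\gamma f$.

The definition of $\mathbf L$ gives $\|\mathbf L\|^2\le l^2$, so $\|\mathbf Se\|^2\le l^2\|e\|^2$. Since $\langle e,\mathbf Se\rangle=0$,

$$\langle e,f\rangle=\gamma^{-1}\|e\|^2,\qquad \gamma^2\|f\|^2\le(1+l^2\gamma^2)\|e\|^2. \tag{12}$$

For $\bar w\in Z$, comparison with $(\bar w,0,0)$ in (5) gives $\langle w-\bar w,f\rangle\ge(\gamma^{-1}-\mu/4)\|e\|^2$. Expanding $\|w-\bar w-\gamma f\|^2$, we obtain

$$\|w^+-\bar w\|^2\le\|w-\bar w\|^2-\kappa(\gamma)\|e\|^2,\qquad \kappa(\gamma)=1-\frac{\mu\gamma}2-l^2\gamma^2. \tag{13}$$

The function $\kappa$ is strictly decreasing on $[0,\infty)$ and vanishes at $\chi$. Thus $\kappa(\gamma_n)\ge\kappa(\chi-\eta)>0$. Let $(w_n,e_n,f_n)$ be the triple of the $n$th iteration. As $Z\ne\varnothing$, summing (13) gives $e_n\to0$. Then $f_n\to0$ by (12), because $\gamma_n\ge\eta$.

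Let $\hat w$ be a weak cluster point, and let $(\hat w,e,f)$ be the triple computed from it with $\gamma=\gamma_0$. Compare it with $(w_n,e_n,f_n)$ in (5), and pass to the limit along a subsequence with $w_n\rightharpoonup\hat w$. This gives

$$0\ge\langle e,f\rangle-\frac\mu4\|Pe\|^2\ge\Big(\frac1{\gamma_0}-\frac\mu4\Big)\|e\|^2.$$

Since $\gamma_0<\chi\le2/\mu$, we get $e=0$ and hence $f=0$. So $\hat w\in Z$, and Lemma 1 applies with $V=\mathrm{Id}$. □

**Remark 3.** *The underlying method, the bound $\chi$ and descent estimates of the type (13) are due to Briceño-Arias and Davis [9]. Giselsson [11] treats this method and forward–backward splitting in a common framework. The proof above needs neither convergence theorem, and it again uses only the monotonicity of $\mathbf N$.*

## 4. Conclusions

For a solvable instance of Problem 1, we proved the two weak convergence theorems of Chen, Luo, Tang and Dong [6] over their whole parameter ranges. In the two-block variables, each algorithm assigns an admissible triple to every point, and any two admissible triples satisfy (5). Convergence follows by comparing an iterate with a solution, with a weak cluster point and, for the relaxed algorithm, with the next iterate. Beyond elementary Hilbert space algebra, the proofs use only the existence of the given resolvents and the weak sequential compactness of closed balls.
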